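\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rk}{rank}

\begin{document}

\title[The price of rank-one atoms]{The Price of Rank-One Atoms\\ in Nonnegative CP-Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonnegative CP-dictionary represents tensor-valued data by nonnegative rank-one atoms, possibly after some modes have been merged. Convergence theory for online CP-dictionary learning does not say when a good dictionary exists, or how this depends on the reshaping. Without sign constraints, the ranks of the unfoldings determine the CP rank up to a polynomial. We prove that this principle fails under nonnegativity. An explicit family of three-mode tensors has unbounded nonnegative CP rank although every unfolding has nonnegative rank at most three. For approximation the gap is exponential: all unfoldings can have nonnegative rank at most $R$ while $\exp(R^{c})$ nonnegative rank-one atoms explain at most one percent of the energy. More generally, the reshapings that admit a small dictionary can form any nonempty family closed under merging modes. Shift invariance removes the exponential gap. We give a randomized algorithm that, without seeing any data, converts $R$ unstructured nonnegative atoms into quasi-polynomially many rank-one atoms. On the patches of any image, at any patch size, the new dictionary is in expectation nearly as accurate as the old one in $\ell_1$ loss and in clipped squared loss.
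\end{abstract}

\maketitle

\section{Introduction}

Nonnegative matrix factorization (NMF) describes a collection of signals as additive combinations of a few nonnegative \emph{atoms}. Since atoms cannot cancel, they can often be read as parts of the signals \cite{LS}. They can also be learned online, from independent or Markovian samples \cite{MBPS,LNB}.

When each signal is a tensor, an unstructured atom has as many parameters as the signal has entries. A \emph{CP-dictionary} uses rank-one atoms, which need only one vector per mode. Lyu, Strohmeier and Needell \cite{LSN} gave an online algorithm for nonnegative CP-dictionaries and studied its convergence to stationary points on Markovian data. They also proposed merging selected modes before factorization, so that one data set gives a range of models between NMF and CP. In their experiments, different reshapings produced quite different atoms. On image patches, however, fully rank-one atoms still gave adequate reconstructions.

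These observations lead to a question that comes before any convergence analysis. \emph{How many atoms does the rank-one constraint cost, and what does success with one reshaping say about another?}

For signed atoms there is a classical answer. If every unfolding of a $d$-mode tensor has rank at most $R$, then its CP rank is at most $R^{d-1}$. The higher-order singular value decomposition makes this stable under approximation \cite{DDV}. A nonnegative version would let one decide whether a small nonnegative CP-dictionary exists by solving a few NMF problems.

\subsection{Contribution}

We show that no such version holds for general data, and that a reduction to NMF does hold for shift-invariant data.

First, the nonnegative CP rank is not bounded by any function of the nonnegative ranks of the unfoldings. This already fails at rank three, the smallest possible value (Theorem \ref{thm:exact}).

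Second, the failure persists at any fixed relative error below one. Suppose we prescribe which reshapings are to be good, subject only to the necessary rule that merging further modes keeps a good reshaping good. Then some tensor has an exact decomposition with $R$ atoms for every good reshaping, while for every other reshaping $\exp(R^c)$ atoms do hardly better than none (Theorem \ref{thm:robust}). Only the power of $R$ in this exponent can be improved (Proposition \ref{prop:upper}).

Third, for patches taken at a uniformly random position of an image, any nonnegative dictionary with $R$ atoms can be replaced, at fixed accuracy, by $R^{O(\log R)}$ nonnegative rank-one atoms (Theorem \ref{thm:shift}). The bound does not depend on the image or on the patch size. It uses no smoothness, sparsity or incoherence assumption.

\subsection{Approach}

Both lower bounds use a polynomial with a single negative coefficient. That coefficient can be absorbed into a nonnegative factor in several ways, one for each good reshaping. For the approximate bound, the variables of the polynomial count agreements between random strings held by pairs of modes. We show that a rank-one weight that is not too concentrated can essentially only shift these Poisson counts upward. A certain mixed difference is nonnegative for all such shifts, and it detects the negative coefficient.

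For the upper bound, each factor of a new atom is an entrywise product of randomly aligned fibers of an old atom. Such a product is the conditional law of a common translation of several random pixels. The sampling argument of Croot and Sisask \cite{CS} then shows that averaging over this translation barely changes the reconstructed image.

\subsection{Related work}

Nonnegative Tucker decompositions are known to behave differently from signed ones. Cohen, Comon and Gillis \cite{CCG} and Alexandrov, DeSantis, Manzini and Skau \cite{ADMS} study this through small examples. In particular, a decomposition attaining the nonnegative ranks of all unfoldings need not exist \cite{ADMS}. Nisan \cite{Nisan} asked whether nonnegative ranks of unfoldings characterize the size of monotone noncommutative branching programs, and Fournier, Malod, Szusterman and Tavenas \cite{FMST} answered negatively. We are not aware of an earlier unbounded gap at a fixed number of modes, or of a superpolynomial gap at constant relative error.

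The closest result in spirit is due to Draisma, Kushilevitz and Weinreb \cite{DKW}. They exponentially separate three-party randomized and nondeterministic communication from its two-party splittings. Their upper bounds concern protocols and rectangle covers, and do not give unfoldings of small nonnegative rank.

For matrices, exponential gaps between rank and nonnegative rank are known \cite{FMPTW}. They cannot be applied to our three-mode examples through an unfolding, since all those unfoldings have small nonnegative rank. We use the decomposition into blockwise dense distributions from \cite{GLMWZ,KMR,CDGS}. Our agreement counts are a version of the product distribution for set disjointness in \cite{BFS}.

Separable filters and dictionaries have been used successfully in image processing \cite{RSLF,HSK}. Our guarantee for them comes from almost-periodicity in additive combinatorics \cite{CS,Sanders}. Lemma \ref{lem:fiber} is a weighted, local form of that argument.

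\subsection{Organization}

Section \ref{sec:background} defines reshapings and losses. Section \ref{sec:alg} gives the conversion algorithm. Section \ref{sec:results} states the results and two key lemmas, and Section \ref{sec:proof} proves them. Section \ref{sec:app} gives consequences for dictionary learning and for other tensor formats.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\N=\{0,1,\dots\}$. The norms $\|\cdot\|_F$ and $\|\cdot\|_1$ of a tensor are entrywise. The \emph{$i$th unfolding} of a tensor is the matrix whose rows are indexed by mode $i$ and whose columns are indexed by the remaining modes. The $j$th coordinate vector of $\Z^n$ is $\mathbf e_j$.

\section{Background and problem formulation}\label{sec:background}

\subsection{Reshapings and nonnegative rank}

A \emph{reshaping} of a $d$-mode tensor is a partition $\cP$ of $[d]$, each block of which is treated as one mode. For $T\ge0$, let $\rk_+^{\cP}(T)$ be the least $K$ such that
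\[
T(x_1,\dots,x_d)=\sum_{r=1}^K\ \prod_{B\in\cP} g_{r,B}\big((x_i)_{i\in B}\big),\qquad g_{r,B}\ge0 .
\]
The partition into singletons gives the nonnegative CP rank $\rk_+(T)$. A partition into two blocks gives the nonnegative rank of a matrix. The quantity $\rk_+^{\cP}$ is subadditive, and it is submultiplicative under entrywise products. It does not increase when blocks are merged or when the index sets of the modes are restricted.

\subsection{CP-dictionary learning}

Let $\Lambda=[I_1]\times\dots\times[I_n]$ and $N=|\Lambda|$. As in \cite{LSN}, a Markov chain on a finite set $\Omega$ with stationary law $\pi$ produces the data tensor $X_\omega:\Lambda\to[0,\infty)$ when it is in state $\omega$. A \emph{dictionary} $\cD$ is a finite family of nonnegative tensors on $\Lambda$. It is a \emph{CP-dictionary} if each atom is an outer product of $n$ nonnegative vectors. Let $\operatorname{cone}(\cD)$ be the set of nonnegative combinations of the atoms. With $\omega\sim\pi$, define
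\begin{align*}
f(\cD)&=\E\min_{\hat X\in\operatorname{cone}(\cD)}\|X_\omega-\hat X\|_F^2,\\
f^{(1)}(\cD)&=\E\min_{\hat X\in\operatorname{cone}(\cD)}\|X_\omega-\hat X\|_1,\\
f^{\rm clip}(\cD)&=\E\inf_{\hat X\in\operatorname{cone}(\cD)}\|X_\omega-\min(\hat X,1)\|_F^2 .
\end{align*}
The first is the expected loss of \cite{LSN} without a sparsity penalty. The third is meant for intensities in $[0,1]$, where reconstructed values above $1$ are clipped.

Stacking the $X_\omega$ gives a tensor with $d=n+1$ modes. A CP-dictionary with $K$ atoms, together with its codes, is an approximation of this tensor of nonnegative CP rank at most $K$.

\section{The dictionary conversion algorithm}\label{sec:alg}

We first describe the algorithm for $n=2$. Regard an atom as a probability distribution on pixels, and draw $m$ pixels from it. Take the $m$ columns through these pixels, slide them until the drawn pixels line up, and multiply them entrywise. This gives a column vector. An independent draw gives a row vector in the same way. A random translate of their outer product is one new atom.

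For $R$ input atoms and accuracy $\eps\in(0,1)$, Algorithm \ref{alg} uses the parameters
\begin{equation}\label{eq:param}
\begin{gathered}
L=\Big\lceil\frac{16R}{\eps}\Big\rceil,\qquad \beta=\frac{\eps}{40n},\qquad
m=\Big\lceil\frac{2}{\beta^2}\log\frac{8\cdot6^nL}{\beta}\Big\rceil,\\
\Gamma=\frac{mL^{2m}}{\beta},\qquad M=\Big\lceil\Big(\frac{(18\Gamma)^nL}{\beta}\Big)^2\Big\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[h]
\caption{Conversion to a CP-dictionary}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} nonnegative atoms $W_1,\dots,W_R$ on $\Lambda$, scaled so that $\|W_r\|_1=1$; accuracy $\eps$.
\For{$r=1,\dots,R$}
\State Set $W_r'=W_r\one\{W_r\le L/N\}$. If $\|W_r'\|_1<1/L$, skip this $r$.
\State Set $\nu_r=W_r'/\|W_r'\|_1$, extended by zero to $\Z^n$.
\For{$M$ independent repetitions}
\For{$j=1,\dots,n$}
\State Draw $a_1,\dots,a_m$ independently from $\nu_r$.
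\State Let $u_j$ be the distribution on $\Z$ with $u_j(t)\propto\prod_{l=1}^m\nu_r(a_l+t\mathbf e_j)$.
\State Draw $s_j$ uniformly from $\{2-I_j,\dots,2I_j-1\}$.
\EndFor
\State Add the atom $i\mapsto\prod_{j=1}^n u_j(i_j-s_j)$, $i\in\Lambda$, to $\cD$.
\EndFor
\EndFor
\State \textbf{Return:} $\cD$.
\end{algorithmic}
\end{algorithm}

The algorithm reads neither data nor codes. It can therefore be applied to any iterate of an online NMF algorithm.

\section{Approximation results}\label{sec:results}

\subsection{Statement of main results}

We begin with exact decompositions.

\begin{theorem}\label{thm:exact}
For $i,j,k\in[I]$, let
\[
T_I(i,j,k)=(5^i+5^j)(5^j+5^k)(5^k+5^i)-4\cdot5^{i+j+k}.
\]
Then $T_I\ge0$, every unfolding of $T_I$ has nonnegative rank at most $3$, and $\rk_+(T_I)\to\infty$ as $I\to\infty$. In contrast, a nonnegative three-mode tensor whose unfoldings have rank at most $2$ has nonnegative CP rank at most $4$.
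\end{theorem}

Our main lower bound concerns approximation and covers all reshapings at once.

\begin{theorem}\label{thm:robust}
Fix $d\ge2$, $\eps\in(0,1)$, and a nonempty family $\cU$ of partitions of $[d]$ that is closed under merging blocks. There is $c>0$ such that, for every sufficiently large $R$, some nonzero nonnegative $d$-mode tensor $T$ has the following properties.
\begin{description}
\item[(i)] $\rk_+^{\cP}(T)\le R$ for every $\cP\in\cU$, and $T$ has real CP rank at most $R$.
\item[(ii)] If $\cQ\notin\cU$ and $C\ge0$ satisfies $\rk_+^{\cQ}(C)\le\exp(R^c)$, then
\begin{equation}\label{eq:far}
\|T-C\|_F^2\ge(1-\eps)\|T\|_F^2\quad\text{and}\quad\|T-C\|_1\ge(1-\eps)\|T\|_1 .
\end{equation}
\end{description}
\end{theorem}

The basic case is $d=3$, with $\cU$ containing every partition except the one into singletons. A standard net argument gives an upper bound of the same exponential form. It uses only ordinary ranks.

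\begin{prop}\label{prop:upper}
Let $T\ge0$ have $d$ modes, and let $\delta_i$ be the Frobenius distance from its $i$th unfolding to the matrices of rank at most $R$. For every $\eps>0$ there is $C\ge0$ with
\[
\rk_+(C)\le\big(1+2\sqrt{d/\eps}\big)^{dR},\qquad \|T-C\|_F^2\le\sum_{i=1}^d\delta_i^2+\eps\|T\|_F^2 .
\]
\end{prop}

For the conversion algorithm we use the following assumptions.

\medskip\noindent\textbf{(A1)} \emph{The group $\Z^n$ acts on $\Omega$ by $\pi$-preserving permutations, written $\omega\mapsto\omega+i$. There is $\varphi:\Omega\to[0,\infty)$ such that $X_\omega(i)=\varphi(\omega+i)$ for all $i\in\Lambda$.}

\smallskip\noindent\textbf{(A2)} \emph{The function $\varphi$ takes values in $[0,1]$.}

\medskip
Assumption (A1) holds for the patches of an arbitrary image, extended periodically, when the patch position is uniform under $\pi$. The position may be sampled independently or by a random walk. Finite collections of images are also covered.

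\begin{theorem}\label{thm:shift}
Let $\cW$ be a dictionary with $R$ atoms and let $\eps\in(0,1)$. Algorithm \ref{alg} returns a CP-dictionary $\cD$ with at most
\[
\exp\big(C_0\,n^4\eps^{-2}\log^2(2R/\eps)\big)
\]
atoms, where $C_0$ is an absolute constant. For all data satisfying \textup{(A1)}, the following hold.
\begin{description}
\item[(i)] $\E_{\cD}\,f^{(1)}(\cD)\le f^{(1)}(\cW)+\eps\,\E\|X_\omega\|_1$.
\item[(ii)] If \textup{(A2)} also holds, then $N^{-1}\,\E_{\cD}\,f^{\rm clip}(\cD)\le N^{-1}f(\cW)+\eps$.
\end{description}
\end{theorem}

\subsection{Key lemmas and overview of the proofs}\label{sec:key}

Theorem \ref{thm:robust} is proved for one partition $\cQ$ at a time. Suppose $\cQ$ has at least two blocks. Let $E$ be the set of pairs $\{i,j\}\subseteq[d]$ whose elements lie in different blocks. Fix integers $s,q\ge2$, and call the elements of $E\times[s]\times[q]$ \emph{positions}. An index $x_i$ of mode $i$ assigns a symbol in $[q]$ to every position $(e,l,p)$ with $i\in e$. For $e=\{i,j\}\in E$ and $l\in[s]$, set
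\[
Z_{e,l}(x)=\#\{p\in[q]:x_i(e,l,p)=x_j(e,l,p)\}.
\]
We view tensors as random variables under the uniform law on $x=(x_1,\dots,x_d)$. The counts $Z=(Z_{e,l})$ are then independent $\mathrm{Bin}(q,1/q)$ variables.

For a vector $a$ of nonnegative integers, let $P_a$ be the law of $a$ plus a vector of independent $\mathrm{Poisson}(1)$ variables. The first lemma says that linear inequalities valid for all $P_a$ remain nearly valid for all tensors of small nonnegative rank.

\begin{lemma}[Poisson comparison]\label{lem:poisson}
Fix $d,\cQ,s$ and $\delta>0$. There is $\kappa>0$ such that the following holds for all large $q$. If $C\ge0$ and $\rk_+^{\cQ}(C)\le e^{\kappa q}$, then there is $C'$ with $0\le C'\le C$ and $\P(C'\ne C)\le\delta$ such that
\[
\E[C'\Psi(Z)]\le\delta\,\|\Psi\|_\infty\,\E C
\]
for every bounded $\Psi:\N^{E\times[s]}\to\mathbb R$ that has nonpositive mean under every $P_a$.
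\end{lemma}

The second lemma is used for Theorem \ref{thm:shift}. Assume (A1). Let $\Delta=\Lambda-\Lambda$, and write $2\Delta=\Delta+\Delta$ and $3\Delta=2\Delta+\Delta$. For $h:\Omega\to[0,\infty)$ and a finitely supported measure $\nu$ on $\Z^n$, put
\[
(h*\nu)(\omega)=\sum_i\nu(i)h(\omega-i),\qquad h^*(\omega)=\max_{i\in2\Delta}h(\omega+i).
\]

\begin{lemma}[Products of fibers]\label{lem:fiber}
Let $\nu$ be a distribution on $\Lambda$ with $\nu\le L^2/N$. Let $u_j$ be drawn from $\nu$ as in Algorithm \ref{alg}, and regard $\tau_j=\E u_j$ as a distribution on $\Z\mathbf e_j$. Then:
\begin{description}
\item[(i)] For every $h\ge0$, \ $\E|h*\nu*\tau_j-h*\nu|\le2\beta\,\E h+8e^{-\beta^2m/2}\,\E h^*$.
\item[(ii)] $\P(\max_t u_j(t)>\Gamma/I_j)\le\beta$.
\end{description}
\end{lemma}

Averaging overlapping patch reconstructions writes the reconstructed image as a sum of convolutions $h*\nu$. Part (i) lets us smooth each of them by a mixture of rank-one kernels. Part (ii) says that these kernels are spread out, so a limited number of their translates represents the mixture.

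\section{Proof of the main results}\label{sec:proof}

\subsection{Exact decompositions}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
The tensor is symmetric. With $(x,y,z)=(5^i,5^j,5^k)$,
\begin{equation}\label{eq:cubic}
T_I(i,j,k)=x^2(y+z)+x(y-z)^2+yz(y+z).
\end{equation}
Hence $T_I\ge0$ and every unfolding has nonnegative rank at most $3$. Moreover, $T_I=4x^3$ on the diagonal, and $x^2y\le T_I\le6x^2y$ when $x\ge y\ge z$.

Fix $K$, and suppose that $T_I=\sum_{r=1}^K\alpha_{r,1}\otimes\alpha_{r,2}\otimes\alpha_{r,3}$ with nonnegative factors. For each of the six bijections $\sigma:[3]\to\{0,1,2\}$, define
\[
t_{r,\sigma}(p_0,p_1,p_2)=\prod_{i=1}^3\alpha_{r,i}(p_{\sigma(i)})\,5^{-\sigma(i)p_{\sigma(i)}} .
\]
If $p_0<p_1<p_2$, then $\sum_rt_{r,\sigma}=T_I(p_0,p_1,p_2)/5^{p_1+2p_2}\in[1,6]$.

Set $\delta=1/(8K)$, and color each increasing triple by the list of all values $\lfloor t_{r,\sigma}/\delta\rfloor$. The number of colors depends only on $K$. For large $I$, Ramsey's theorem gives indices $b_1<\dots<b_6$ all of whose triples have the same color. Abbreviate $t_{r,\sigma}(b_i,b_j,b_k)$ to $t_{ijk}$. For each $(r,\sigma)$ there is $v_{r,\sigma}\in\delta\N$ such that $t_{ijk}\in[v_{r,\sigma},v_{r,\sigma}+\delta)$ whenever $i<j<k$. In particular,
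\begin{equation}\label{eq:vsum}
\sum_rv_{r,\sigma}\ge1-K\delta\qquad\text{for each }\sigma .
\end{equation}

Suppose $v=v_{r,\sigma}>0$. The ratios $t_{456}/t_{356}$, $t_{146}/t_{136}$ and $t_{124}/t_{123}$ then lie in $[1/2,2]$. So for every mode $i$, the ratio $\alpha_{r,i}(b_4)/\alpha_{r,i}(b_3)$ is within a factor $2$ of $5^{\sigma(i)(b_4-b_3)}$. This determines $\sigma(i)$. Thus each $r$ has at most one $\sigma$ with $v_{r,\sigma}>0$. For that $\sigma$, the product form of $t$ gives
\[
t_{333}=\frac{t_{345}\,t_{135}\,t_{123}}{t_{145}\,t_{125}}\ge\frac{v^3}{(v+\delta)^2}\ge v-2\delta .
\]
The number $t_{333}=5^{-3b_3}\prod_i\alpha_{r,i}(b_3)$ does not depend on $\sigma$, and its sum over $r$ is $4$. By \eqref{eq:vsum},
\[
4\ge\sum_{r,\sigma}v_{r,\sigma}-2K\delta\ge6-8K\delta=5 .
\]
This contradiction shows that $\rk_+(T_I)>K$ for all large $I$.

For the last assertion, note that finitely many nonnegative vectors in a plane lie in the cone generated by at most two of them. So all slices along the third mode are nonnegative combinations of two slices. Each of these has rank at most $2$, and hence nonnegative rank at most $2$ by the same observation. This gives at most four terms.
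\end{proof}

\subsection{Poisson comparison}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:poisson}}]
Each position is owned by exactly two blocks of $\cQ$. The index of a block is a string with one symbol for each position that it owns. Let $\eta\in(0,1/4)$ be chosen later, and set $\kappa=\eta^2/3$. Call a distribution $\mu$ on such strings $y$ \emph{dense with core $S$} if $|S|\le\eta q$, the substring $y_S$ is constant under $\mu$, and
\[
\mu(y_J=v)\le e^{\eta|J|}q^{-|J|}\qquad\text{for all $J$ disjoint from $S$ and all $v\in[q]^J$.}
\]
Densities are taken with respect to the uniform law.

\smallskip\noindent\emph{Step 1: Decomposition.}
We claim that for large $q$, every function $0\le g\le e^{2\kappa q}$ is a nonnegative combination of densities of dense distributions, plus a nonnegative remainder of mean at most $\eta$. We follow \cite{GLMWZ,CDGS}.

If $\E g>\eta$, let $\mu$ be the distribution proportional to $g$. Choose an inclusion-maximal set $S$ for which some $v$ satisfies $\mu(y_S=v)\ge e^{\eta|S|}q^{-|S|}$. The empty set qualifies, so $S$ exists. Since $\mu(y_S=v)\le q^{-|S|}e^{2\kappa q}/\eta$, we have
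\[
|S|\le\frac{2\kappa q+\log(1/\eta)}{\eta}\le\eta q
\]
for large $q$. By maximality, $\mu(\cdot\mid y_S=v)$ is dense with core $S$. Subtract $g\one\{y_S=v\}$ from $g$ and repeat. The support shrinks each time, so the process ends.

\smallskip\noindent\emph{Step 2: Independent dense strings.}
Let the blocks have independent dense distributions. We claim that the law of $Z$ is within $\ell_1$ distance $\theta(\eta)+O(1/q)$ of some $P_a$. Here $\theta(\eta)\to0$ as $\eta\to0$, and the bound is uniform over the dense distributions.

Let $a$ count the agreements at positions that lie in the cores of both owners. A position in exactly one core gives an agreement with probability at most $e^\eta/q$. The probability of any agreement of that kind is therefore at most $d\eta e^\eta$. Call the remaining positions \emph{free}, and let $Z'$ count the agreements among them.

Let $J$ be a set of free positions, and let $J_B\subseteq J$ be the part owned by block $B$. Then $\sum_B|J_B|=2|J|$. Let $f_B$ be the density of the marginal of block $B$ on $J_B$. For $v$ uniform in $[q]^J$,
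\[
\P(\text{agreement at all positions of }J)=q^{-|J|}\,\E_v\prod_Bf_B(v_{J_B}).
\]
The function $f_B'=e^{-\eta|J_B|}f_B$ takes values in $[0,1]$ and has mean at least $1-\eta|J_B|$. Since $\prod_B f_B\ge\prod_Bf_B'\ge1-\sum_B(1-f_B')$, we obtain
\begin{equation}\label{eq:agree}
1-2\eta|J|\le\E_v\prod_Bf_B(v_{J_B})\le e^{2\eta|J|}.
\end{equation}

Let $Z''$ count the agreements at the same free positions when all strings are uniform. Use multi-index notation for $j\in\N^{E\times[s]}$. The binomial moment $\E\binom{Z'}{j}$ is a sum of agreement probabilities over at most $q^{|j|}/j!$ sets $J$. So \eqref{eq:agree} gives
\[
\Big|\E\binom{Z'}{j}-\E\binom{Z''}{j}\Big|\le\frac{e^{2\eta|j|}-1}{j!}.
\]
By inclusion--exclusion, $\P(Z'=z)=\sum_{j\ge z}(-1)^{|j-z|}\binom jz\E\binom{Z'}j$, and the same holds for $Z''$. Since $\sum_z\binom jz=2^{|j|}$, the two laws have $\ell_1$ distance at most
\[
\sum_j\frac{2^{|j|}(e^{2\eta|j|}-1)}{j!}=\exp(2s|E|e^{2\eta})-\exp(2s|E|).
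\]
Finally, the coordinates of $Z''$ are independent $\mathrm{Bin}(\ell,1/q)$ variables, with parameters $\ell\in[(1-2\eta)q,q]$. Each is within $\ell_1$ distance $2/q+4\eta$ of $\mathrm{Poisson}(1)$, by the usual Bernoulli--Poisson coupling. This proves the claim.

\smallskip\noindent\emph{Step 3: Truncation.}
Write $C=\sum_{r\le e^{\kappa q}}c_r\prod_Bg_{r,B}$ with $c_r\ge0$, $g_{r,B}\ge0$ and $\E g_{r,B}=1$. Then $\sum_rc_r=\E C$. Obtain $C'$ by replacing each $g_{r,B}$ with $g_{r,B}\one\{g_{r,B}\le e^{2\kappa q}\}$. Markov's inequality gives $\P(C'\ne C)\le de^{-\kappa q}$.

By Step 1, each truncated product is a combination of products of dense densities with total weight at most one, plus a nonnegative remainder of mean at most $d\eta$. Step 2 then gives
\[
\E[C'\Psi(Z)]\le\big(\theta(\eta)+O(1/q)+d\eta\big)\|\Psi\|_\infty\,\E C .
\]
It remains to choose $\eta$ small and then $q$ large.
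\end{proof}

\subsection{The exponential separation}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:robust}}]
Fix $\cQ\notin\cU$. It has at least two blocks, because $\cU$ contains the one-block partition. Use the notation of Subsection \ref{sec:key}, and let $k=|E|$. For $z\in\N^E$, write $z^{(e)}=\prod_{e'\ne e}z_{e'}$, and define
\[
F(z)=\sum_{e\in E}\Big(1+\binom{z_e}{2}\Big)z^{(e)}-\prod_{e\in E}z_e,
\qquad T=T_{\cQ}=\prod_{l=1}^sF(Z_{\cdot,l}).
\]
The integer $s$ will depend only on $k$ and $\eps$.

\smallskip\noindent\emph{Step 1: Small decompositions.}
For every $e\in E$,
\begin{equation}\label{eq:absorb}
F(z)=\frac{(z_e-1)(z_e-2)}{2}\,z^{(e)}+\sum_{e'\ne e}\Big(1+\binom{z_{e'}}2\Big)z^{(e')} .
\end{equation}
The first factor is nonnegative on the integers, so $F\ge0$.

Each count $Z_{e,l}$ is a sum of $q^2$ nonnegative rank-one tensors, one for each position and symbol. Similarly, $1+\binom{Z_{e,l}}2$ has nonnegative CP rank at most $q^4$. If $\cP$ does not refine $\cQ$, some $e\in E$ lies inside a block of $\cP$. Every nonnegative function of $Z_{e,l}$ then has $\rk_+^{\cP}\le1$. By \eqref{eq:absorb},
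\begin{equation}\label{eq:small}
\rk_+^{\cP}(T)\le\big((k+1)q^{2k+2}\big)^s .
\end{equation}
The definition of $F$ gives the same bound for the real CP rank of $T$.

\smallskip\noindent\emph{Step 2: A separating function.}
Let
\[
\psi(z)=\prod_{e\in E}\big(\one\{z_e=1\}-\one\{z_e=0\}\big).
\]
Under $P_a$ the factors are independent. A factor has mean $\exp(-1)$ if $a_e=1$, and mean zero otherwise. On $\{0,1\}^E$, the function $F$ equals $k-1$ at the all-ones vector, equals $1$ at the $k$ vectors with exactly one zero, and vanishes elsewhere. Therefore
\begin{equation}\label{eq:psi}
\E_{P_a}\psi\ge0\ \text{ for all }a,\qquad
\E_{P_0}[F\psi]=-\exp(-k),\qquad \E_{P_0}\psi^2=2^k\exp(-k).
\end{equation}

We also note that the $\mathrm{Bin}(q,1/q)$ probability of a value $j$ is at most $1/j!$. By dominated convergence, the mean of any fixed polynomially bounded function of $Z$ tends to its mean under $P_0$ as $q\to\infty$.

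In the next two steps, $C$ and $C'$ are as in Lemma \ref{lem:poisson}, and $\|\cdot\|$ is the $L^2$ norm for the uniform law. We choose $s$ first, then a truncation level $h$, then $\delta$, and finally $q$.

\smallskip\noindent\emph{Step 3: Frobenius distance.}
Put $G=F+2^{-k}\psi$. By \eqref{eq:psi},
\[
\E_{P_0}G^2=\E_{P_0}F^2-2^{-k}\exp(-k)=\rho^2\,\E_{P_0}F^2
\]
for some $\rho\in[0,1)$. Take $s$ so large that $\rho^s\le\sqrt\eps/4$. For $h>0$, define
\[
F_h=\min(F,h),\quad G_h=F_h+2^{-k}\psi,\quad T_h=\prod_lF_h(Z_{\cdot,l}),\quad S_h=\prod_lG_h(Z_{\cdot,l}).
\]
For a sufficiently large fixed $h$ and all large $q$,
\[
\|T-T_h\|+\|S_h\|\le\tfrac12\sqrt\eps\,\|T\|.
\]

Write $T_h-S_h=\Psi(Z)$, where $\Psi$ is bounded and does not depend on $q$. By \eqref{eq:psi}, we have $0\le\E_{P_a}F_h\le\E_{P_a}G_h$ for every $a\in\N^E$. Multiplying $s$ such inequalities shows that $\Psi$ satisfies the hypothesis of Lemma \ref{lem:poisson}. Hence
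\begin{align*}
\E[TC]&=\E[(T-T_h)C]+\E[T_h(C-C')]+\E[S_hC']+\E[\Psi(Z)C']\\
&\le\big(\|T-T_h\|+h^s\sqrt\delta+\|S_h\|+\delta\|\Psi\|_\infty\big)\|C\| .
\end{align*}
Since $\|T\|$ has a positive limit, a small enough $\delta$ makes this at most $\sqrt\eps\,\|T\|\|C\|$. It follows that $\|T-C\|^2\ge(1-\eps)\|T\|^2$.

\smallskip\noindent\emph{Step 4: $\ell_1$ distance.}
Let $P^F$ be the law proportional to $F\cdot P_0$. By \eqref{eq:psi}, $\psi$ has mean $-2\gamma$ under $P^F$ for some $\gamma>0$. Put $\xi=\eps/10$, and require also that $s\ge1/(\xi\gamma^2)$. Define
\[
A=\Big\{z\in\N^{E\times[s]}:\ \frac1s\sum_l\psi(z_{\cdot,l})\le-\gamma\Big\}.
\]
Chebyshev's inequality gives $P_a(A)\le\xi$ for every $a$, and $(P^F)^{\otimes s}(A)\ge1-\xi$. The second bound implies $\E[T\one_A(Z)]\ge(1-2\xi)\E T$ for large $q$.

We may assume $\E C\le2\E T$, since otherwise $\E|T-C|\ge\E T$. Lemma \ref{lem:poisson}, applied to $\one_A-\xi$, gives $\E[C'\one_A(Z)]\le2(\xi+\delta)\E T$. Restricting to the event $\{Z\in A,\ C=C'\}$, we get
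\[
\E|T-C|\ge(1-4\xi-2\delta)\E T-\sqrt\delta\,\|T\| .
\]
The ratio $\|T\|/\E T$ stays bounded as $q\to\infty$. So for small $\delta$, the right side is at least $(1-\eps)\E T$.

\smallskip\noindent\emph{Step 5: All partitions together.}
Construct $T_{\cQ}$ for every $\cQ\notin\cU$, with a common $q$ and $\kappa$. Let the final tensor be their Kronecker product: an index of mode $i$ is a tuple of mode-$i$ indices, one for each $\cQ$, and entries multiply. An empty product is the tensor with the single entry $1$.

No $\cP\in\cU$ refines a partition outside $\cU$. By \eqref{eq:small}, all ranks in (i) are at most $q^b$ for a constant $b$. Now fix $\cQ\notin\cU$, and freeze the indices of all other factors. The tensor restricts to a nonnegative multiple of $T_{\cQ}$, and $\rk_+^{\cQ}(C)$ does not increase. Summing Steps 3 and 4 over these restrictions proves \eqref{eq:far} whenever $\rk_+^{\cQ}(C)\le e^{\kappa q}$. Take $q=\lfloor R^{1/b}\rfloor$ and $c=1/(2b)$.
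\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:upper}}]
Fix a mode $i$. Project each row $T_x$ of the unfolding to $T_x'$ in a best-fitting subspace of dimension at most $R$. For $\rho=\sqrt{\eps/d}$, the unit sphere of this subspace has a $\rho$-net of size at most $(1+2/\rho)^R$. Assign each nonzero $T_x'$ to a net point $v$ within distance $\rho$ of its direction. Let $u_v(x)=\|T_x'\|_F$ if $x$ is assigned to $v$, and $u_v(x)=0$ otherwise.

By Pythagoras, $\sum_vu_vv^{\top}$ is within squared distance $\delta_i^2+\rho^2\|T\|_F^2$ of the unfolding. So the same bound holds for $\|T-\Pi_iT\|_F^2$, where $\Pi_i$ projects mode $i$ orthogonally onto the span of the $u_v$. The projections $\Pi_i$ commute. Hence $C=\Pi_1\cdots\Pi_dT$ satisfies $\|T-C\|_F^2\le\sum_i\|T-\Pi_iT\|_F^2$. In each mode the $u_v$ are nonnegative and have disjoint supports, so $C$ is a nonnegative combination of their outer products.
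\end{proof}

\subsection{Shift-invariant data}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:fiber}}]
Let $\Z$ act on tuples $\mathbf a=(a_1,\dots,a_m)$ by adding the same multiple of $\mathbf e_j$ to every entry. The normalizing constant
\[
p(\mathbf a)=\sum_{t\in\Z}\prod_l\nu(a_l+t\mathbf e_j)
\]
is the $\nu^{\otimes m}$-probability of the orbit of $\mathbf a$. Draw $\mathbf a\sim\nu^{\otimes m}$, then draw $t\sim u_j$, and put $\mathbf a'=(a_l+t\mathbf e_j)_l$. This resamples $\mathbf a$ conditionally on its orbit. Thus $\mathbf a'$ also has law $\nu^{\otimes m}$, while $t\mathbf e_j$ has law $\tau_j$.

For (i), fix $\chi:\Omega\to[-1,1]$, and set $\bar\chi(\omega)=\sum_a\nu(a)\chi(\omega+a)$. Let $\omega\sim\pi$ be independent of $(\mathbf a,t)$. By invariance of $\pi$,
\[
\E\big[\chi\cdot(h*\nu*\tau_j-h*\nu)\big]=\E\big[h(\omega)\big(\bar\chi(\omega+t\mathbf e_j)-\bar\chi(\omega)\big)\big].
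\]
Call $(\omega,\mathbf a)$ \emph{bad} if the sample mean $m^{-1}\sum_l\chi(\omega+a_l)$ differs from $\bar\chi(\omega)$ by more than $\beta$. For each fixed $\omega$, Hoeffding's inequality bounds the probability of this by $2e^{-\beta^2m/2}$. The pairs $(\omega,\mathbf a')$ and $(\omega+t\mathbf e_j,\mathbf a)$ have the same sample mean, so
\[
|\bar\chi(\omega+t\mathbf e_j)-\bar\chi(\omega)|\le2\beta+2\,\one\{(\omega,\mathbf a')\text{ bad}\}+2\,\one\{(\omega+t\mathbf e_j,\mathbf a)\text{ bad}\}.
\]
Multiply by $h(\omega)$ and take expectations. The middle term contributes at most $4e^{-\beta^2m/2}\E h$. In the last term, condition on $(\mathbf a,t)$ and replace $\omega$ by $\omega-t\mathbf e_j$. Since $t\mathbf e_j\in\Delta$, we have $h(\omega-t\mathbf e_j)\le h^*(\omega)$. This term therefore contributes at most $4e^{-\beta^2m/2}\E h^*$. Using $h\le h^*$ and taking the supremum over $\chi$ proves (i).

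For (ii), every orbit that meets $\Lambda^m$ contains a tuple in $\Lambda^m$ in which some $a_l$ has $j$th coordinate $1$. So there are at most $mN^m/I_j$ such orbits. Those with probability less than $\beta I_j/(mN^m)$ have total probability at most $\beta$. On every other orbit,
\[
u_j(t)\le\frac{(L^2/N)^m}{p(\mathbf a)}\le\frac{mL^{2m}}{\beta I_j}=\frac{\Gamma}{I_j}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:shift}}]
The algorithm returns at most $RM$ atoms, and \eqref{eq:param} gives the stated bound.

For (i), let $\ell(y)=|y|$. For (ii), let $\ell$ be the Huber function, equal to $y^2$ for $|y|\le1$ and to $2|y|-1$ otherwise. In both cases $\ell$ is nonnegative, convex and $2$-Lipschitz, and $\ell(0)=0$. For reconstructions $\hat X=(\hat X_\omega)$, define
\begin{equation}\label{eq:perentry}
\mathcal L(\hat X)=\frac1N\,\E\sum_{i\in\Lambda}\ell\big(X_\omega(i)-\hat X_\omega(i)\big)
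=\frac1N\,\E\sum_{i\in\Lambda}\ell\big(\varphi(\omega)-\hat X_{\omega-i}(i)\big).
\end{equation}
The second equality uses (A1).

Let $\hat X_\omega=\sum_rH_r(\omega)W_r$ be an optimal reconstruction, in $\ell_1$ for (i) and in Frobenius norm for (ii). Put $w_r=\E H_r/N$ and $w=\sum_rw_r=\E\|\hat X_\omega\|_1/N$. In case (i), comparison with the zero code gives $w\le2\E\varphi$. In case (ii), projection onto a cone does not increase the norm, so $\|\hat X_\omega\|_F\le\sqrt N$ and $w\le1$.

\smallskip\noindent\emph{Step 1: Truncation.}
Replace $W_r$ by $W_r'$, and replace $H_r(\omega)$ by zero whenever
\[
H_r(\omega)>\frac LN\sum_{t\in\Delta}H_r(\omega+t).
\]
Fix $\omega$ and $r$. If the code at $\omega-i$ is removed for some $i\in\Lambda$, then $H_r(\omega-i)>(L/N)\sum_{i'\in\Lambda}H_r(\omega-i')$. This can hold for at most $N/L$ values of $i$. Also, $W_r$ and $W_r'$ differ in at most $N/L$ entries.

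So for each $\omega$, at most a fraction $2R/L$ of the summands on the right of \eqref{eq:perentry} change. In each of them the reconstructed value moves toward zero. By convexity, the summand grows by at most $\ell(\varphi(\omega))\le2\varphi(\omega)$. Thus $\mathcal L$ grows by at most $(4R/L)\E\varphi$. Deleting the atoms skipped by the algorithm costs at most a further $2w/L$.

The resulting reconstruction has the form $\hat X'_\omega=N\sum_rh_r(\omega)\nu_r$. From now on, sums run over the retained atoms. We have
\begin{equation}\label{eq:flat}
\nu_r\le L^2/N,\qquad\E h_r\le w_r,\qquad\E h_r^*\le6^nLw_r .
\end{equation}
The last bound follows from $h_r^*(\omega)\le LN^{-2}\sum_{t\in3\Delta}H_r(\omega+t)$ and $|3\Delta|\le6^nN$.

\smallskip\noindent\emph{Step 2: Averaging overlapping patches.}
Let $g_r=h_r*\nu_r$, and set
\[
g(\omega)=\sum_rg_r(\omega)=\frac1N\sum_{i\in\Lambda}\hat X'_{\omega-i}(i).
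\]
Jensen's inequality and \eqref{eq:perentry} give $\E\,\ell(\varphi-g)\le\mathcal L(\hat X')$.

\smallskip\noindent\emph{Step 3: Smoothing.}
Fix $r$. By Lemma \ref{lem:fiber}(i), \eqref{eq:flat} and the choice of $m$, we have $\E|g_r*\tau_j-g_r|\le3\beta w_r$ for each $j$. The factors of $u=u_1\otimes\dots\otimes u_n$ are independent, so $\E u=\tau_1*\dots*\tau_n$. Convolution with a distribution is a contraction in $L^1(\pi)$. Hence $\E|g_r*\E u-g_r|\le3n\beta w_r$.

Let $\zeta$ be the indicator of the event that $u_j\le\Gamma/I_j$ for all $j$, and put $\mu_r=\E[\zeta u]$. Lemma \ref{lem:fiber}(ii) gives $\|\mu_r-\E u\|_1\le n\beta$. Therefore $\tilde g=\sum_rg_r*\mu_r$ satisfies
\begin{equation}\label{eq:smooth}
\E|\tilde g-g|\le4n\beta w .
\end{equation}

\smallskip\noindent\emph{Step 4: Sampling.}
Let $S=\prod_j\{2-I_j,\dots,2I_j-1\}=\Lambda-\Delta$. Then $|S|\le3^nN$ and $S-\Lambda=2\Delta$. The kernel $u$ is supported in $\Delta$. So for $i\in\Lambda$ and $s$ uniform in $S$,
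\[
(g_r*\mu_r)(\omega+i)=\E_{u,s}\big[\,|S|\,\zeta\,g_r(\omega+s)\,u(i-s)\big].
\]
The quantity in brackets lies between $0$ and $(3\Gamma)^nh_r^*(\omega)$.

Give each sampled atom $u(\cdot-s)$ the nonnegative code $|S|\zeta g_r(\omega+s)/M$, and call the resulting reconstruction $\hat X''_\omega\in\operatorname{cone}(\cD)$. Its $r$th part is an average of $M$ independent copies of the quantity in brackets. Bounding the mean deviation by the standard deviation and using \eqref{eq:flat}, we obtain for each $i\in\Lambda$
\[
\E\big|\hat X''_\omega(i)-\tilde g(\omega+i)\big|\le\sum_r\frac{(3\Gamma)^n\,6^nLw_r}{\sqrt M}\le\beta w .
\]
Combine this with \eqref{eq:smooth}, the Lipschitz bound on $\ell$, and Steps 1 and 2. We get
\[
\E_{\cD}\,\mathcal L(\hat X'')\le\mathcal L(\hat X)+\frac{4R}{L}\E\varphi+\frac{2w}{L}+10n\beta w .
\]
By \eqref{eq:param}, the last three terms sum to at most $\eps\,\E\varphi$ in case (i), and to at most $\eps$ in case (ii).

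Multiplying by $N$ proves (i). For (ii), use $\ell(y)\le y^2$ on the right side. On the left side, use $(x-\min(y,1))^2\le\ell(x-y)$, which holds for $x\in[0,1]$ and $y\ge0$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Choosing a reshaping}

Theorem \ref{thm:robust} limits every algorithm for nonnegative CP-dictionary learning, whether online or offline.

\begin{corollary}
For every $\eps\in(0,1)$ there is $c>0$ such that, for all large $R$, some finite family of nonnegative matrices, not all zero, has the following properties under the uniform law.
\begin{description}
\item[(i)] Each matrix has nonnegative rank at most $R$.
\item[(ii)] The family is represented exactly by $R$ unstructured nonnegative atoms with nonnegative codes, and also by $R$ rank-one atoms if signs are allowed.
\item[(iii)] Every nonnegative CP-dictionary $\cD$ with at most $\exp(R^c)$ atoms has $f(\cD)\ge(1-\eps)\,\E\|X_\omega\|_F^2$.
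\end{description}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:robust} with $d=3$, letting $\cU$ contain all partitions except the one into singletons. Take the slices along the third mode as data. Each slice is a submatrix of the first unfolding, which gives (i). The third unfolding and the real CP decomposition give (ii). Part (iii) follows from \eqref{eq:far}.
\end{proof}

A sparsity penalty or further constraints on the codes can only increase the loss in (iii).

For data with $n$ modes, apply Theorem \ref{thm:robust} with $d=n+1$, keeping the sample index as its own block. Any nonempty family of reshapings closed under merging can then be made the family of good ones. For three-mode data, merging any two modes may give an exact dictionary with $R$ atoms, while the unreshaped data need exponentially many.

\subsection{Other nonnegative formats}

A three-mode nonnegative Tucker decomposition with core size $K\times K\times K$ has nonnegative CP rank at most $K^2$. So does a three-mode nonnegative tensor train with both internal ranks at most $K$. The separations in Theorems \ref{thm:exact} and \ref{thm:robust} therefore hold for both formats.

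Such a tensor train is a monotone noncommutative branching program of degree three. Theorem \ref{thm:exact} thus shows that no function of the nonnegative ranks in Nisan's question bounds the size of these programs.

\subsection{Image patches}

Theorem \ref{thm:shift} gives a qualitative reason why rank-one atoms can work on image patches, as observed in \cite{LSN}. An individual atom, such as a thin diagonal line, may be far from every low-rank matrix. The conversion does not approximate atoms one at a time. It uses the fact that the dictionary must represent every translate of the data. Color images can be converted channel by channel, which multiplies the number of atoms by the number of channels.

The constants in \eqref{eq:param} are large. The bound improves on splitting each atom into its fibers only for very large patches. We also do not know whether Theorem \ref{thm:shift} holds for the squared loss without clipping, or whether polynomially many atoms suffice at fixed accuracy.

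\end{document}
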